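\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=27mm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\tA}{\tilde A}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Elliptic criteria for positive boundary control systems]{Elliptic criteria for well-posedness of positive parabolic--hyperbolic boundary control systems in $L^p$ and application to ISS}
\author{Claude}
\date{Autonomous unpublished manuscript}

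\begin{abstract}
We characterize the well-posedness of boundary control systems with unbounded positive boundary feedback when the state and boundary spaces are $L^p$-spaces, $1<p<\infty$. The uncoupled system is a direct sum of a positive parabolic system (analytic and quasi-contractive) and a positive hyperbolic one (with an energy estimate, and solvable backwards in time). The closed loop is positive and well-posed, with boundary values in $L^p$, if and only if the associated elliptic problem satisfies a spectral radius condition and two norm estimates for real spectral parameter. The feedback is not assumed admissible. The proof rests on two results for positive operators and semigroups on $L^p$: the Weiss conjecture holds for analytic quasi-contractive semigroups for every such $p$, and $L^p$-valued observations of hyperbolic systems are always admissible. We also show that an operator on $L^p$ whose resolvent dominates that of a positive group is a generator. Examples show that the structural assumption cannot be omitted. As an application, we determine exactly when a heat equation with delayed feedback from a sensor measure is well-posed and input-to-state stable.
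\end{abstract}
\maketitle

\section{Introduction}

Since the work of Fattorini \cite{Fa}, partial differential equations driven through their boundary have been studied as abstract evolution equations; see \cite{Gr,Sa,St,TW}. Boundary couplings, nonlocal boundary conditions and transmission delays all lead to the problem
\begin{equation}\label{sys}
\begin{cases}
\dot z(t)=\tA z(t),& t>0,\qquad z(0)=z_0,\\
Gz(t)=\Gamma z(t)+u(t),& t>0.
\end{cases}
\end{equation}
Here $\tA$ acts in a state space $X$, and $G$ and $\Gamma$ map its domain into a boundary space $V$. The restriction $A:=\tA|_{\ker G}$ generates a semigroup $T$, and the feedback $\Gamma$ need not be closable. An input of the form $Ku$, with $K$ bounded, is a special case.

The feedback theory of \cite{Sa,St,WeF} applies to \eqref{sys} once the input/state, state/output and input/output maps are known to be bounded and the loop can be closed \cite{HMR}. These are properties of time-dependent solutions, and they are hard to verify. One would rather examine only the elliptic problem
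\begin{equation}\label{ell}
\lambda w-\tA w=f,\qquad Gw=v,
\end{equation}
whose solution we write as $w=R(\lambda,A)f+D_\lambda v$. For input/output maps in Hilbert spaces this was done in \cite{CW,CM}. El Gantouh, Zheng and Zhu \cite{EZZ} recently proposed to do it for positive systems in Banach lattices, and gave sufficient conditions. Two restrictions remain in their work. Their hypothesis $\sup_\lambda\lambda\|D_\lambda\|<\infty$ excludes every reflexive state space \cite[Rem.~2.1]{EZZ}, and the admissibility of $\Gamma$ is still assumed.

Suppose that $X$ and $V$ are $L^p$-spaces and that the data are positive. If \eqref{sys} is to have positive solutions with boundary values in $L^p$, then three conditions are necessary:
\begin{enumerate}[label=(E\arabic*)]
\item $r(\Gamma D_\lambda)<1$ for some real $\lambda>\omega_0(T)$;
\item $\limsup_{\lambda\to+\infty}\lambda^{1/p}\|D_\lambda\|_{\cL(V,X)}<\infty$;
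\item $\limsup_{\lambda\to+\infty}\lambda^{1/p'}\|\Gamma R(\lambda,A)\|_{\cL(X,V)}<\infty$.
\end{enumerate}
Our main result, Theorem~\ref{main}, shows that they are also sufficient for parabolic systems, for hyperbolic systems, and for every positive boundary coupling of the two. It holds for all $1<p<\infty$ and for boundary spaces of any dimension. In the hyperbolic case (E1) alone decides.

The obstacle is that passing from (E2) and (E3) to admissibility is the content of the Weiss conjecture \cite{WeC}, which is false in general \cite{JPP,JZ}. On Hilbert spaces it holds for contraction semigroups with finite-dimensional boundary space \cite{JP}, and for control operators of left-invertible semigroups \cite{WeC}. For analytic semigroups it holds under square function estimates \cite{LM,HK}; see also \cite{PS}. On $L^p$ these estimates cover observation when $p\ge2$ and control when $p\le2$. So for $p\ne2$ one of the two is always missing, and without positivity the missing implication is false (Remark~\ref{rem:pos}).

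Positivity has been used to obtain admissibility for the limiting exponents $1$ and $\infty$, and away from the critical exponent under ultracontractivity \cite{AGPS}. In particular, positive control operators of left-invertible positive semigroups on $L^1$ are $L^1$-admissible \cite[Cor.~2.2]{ELLC}. Spectral radius conditions like (E1) appear in \cite{BE,EM,EZZL}.

Theorem~\ref{adm} supplies the two missing admissibility results. Its parabolic part rests on an inequality for resolvents of positive contraction semigroups (Lemma~\ref{wolff}), modelled on Wolff's inequality in potential theory \cite{HW}. Its hyperbolic part uses the convolution estimate of Weis \cite{Weis}. Weis's estimate also gives Theorem~\ref{dom}, a generation theorem above positive groups on $L^p$. The corresponding results on $L^1$ are due to Arendt \cite{Ar} and Desch \cite{Vo}.

We do not treat all positive semigroups. For these, (E1)--(E3) are not sufficient, even under contractivity (Proposition~\ref{counter}).

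Section~\ref{S2} states the results, Section~\ref{S3} collects the tools, and Section~\ref{S4} contains the proofs. Section~\ref{S5} treats a heat equation with delayed feedback, and Section~\ref{S6} concludes. The counterexamples are in Appendix~\ref{App}.

\smallskip
\noindent\textbf{Notation.} We fix $1<p<\infty$ and put $p'=p/(p-1)$. An \emph{$L^p$-space} is a real space $L^p(\Omega,\mu)$ with $\mu$ $\sigma$-finite. Spectral notions and analyticity refer to complexifications. We write $r(\cdot)$ for the spectral radius, $s(A)$ for the spectral bound, $\omega_0(T)$ for the growth bound, and $\hat z$ for the Laplace transform. An operator defined on a subspace of $X$ is \emph{positive} if it maps the nonnegative elements of that subspace to nonnegative elements. The parameter $\lambda$ is real, and the constant $c$ may change from line to line.

\section{Main results}\label{S2}

Let $X$ and $V$ be $L^p$-spaces. Let $Z$ be a Banach space continuously embedded in $X$, and let $\tA\in\cL(Z,X)$ and $G,\Gamma\in\cL(Z,V)$.

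\begin{assumption}\label{A1}
\begin{enumerate}[(i)]
\item $A:=\tA|_{\ker G}$ generates a positive $C_0$-semigroup $T$ on $X$, and $G$ is surjective.
\item $\Gamma$ is positive, and $D_\lambda$ is positive for all large $\lambda$.
\end{enumerate}
\end{assumption}

By (i), the map $(\lambda-\tA,G)\colon Z\to X\times V$ is an isomorphism for $\lambda\in\rho(A)$. This defines the Dirichlet operator $D_\lambda\in\cL(V,Z)$ in \eqref{ell}. Let $X_{-1}$, $A_{-1}$ and $T_{-1}$ denote the extrapolated space, generator and semigroup. Put
\[
B:=(\lambda-A_{-1})D_\lambda,\qquad \Phi_tv:=\int_0^tT_{-1}(t-s)Bv(s)\dd s .
\]
The operator $B$ does not depend on $\lambda$. It is \emph{admissible} if $\Phi_\tau$ maps $L^p(0,\tau;V)$ boundedly into $X$. An operator $C\in\cL(D(A),Y)$ is \emph{admissible} if $\|CT(\cdot)x\|_{L^p(0,\tau;Y)}\le c\|x\|$ for $x\in D(A)$. Neither property depends on $\tau>0$.

\begin{definition}\label{types}
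The pair $(\tA,G)$ is \emph{parabolic} if $T$ is analytic and $\|T(t)\|\le e^{\omega t}$ for some $\omega\in\R$. It is \emph{hyperbolic} if, for some $\tau>0$,
\begin{enumerate}[label=(H\arabic*)]
\item the uncoupled system satisfies the energy estimate $\|\Phi_\tau v\|\le c\|v\|_{L^p(0,\tau;V)}$;
\item every state has a past: $X=T(\tau)X+\Phi_\tau L^p(0,\tau;V)$.
\end{enumerate}
\end{definition}

Diffusion equations are the model for the first class. The model for the second is a delay line, or any family of transport equations $\partial_tz_j=-\partial_sz_j$ on intervals of arbitrary lengths, with $G$ the inflow trace. There both conditions follow from the method of characteristics.

\begin{assumption}\label{A2}
There are decompositions $X=X_1\oplus_pX_2$ and $V=V_1\oplus_pV_2$ into $L^p$-spaces, and $Z=Z_1\oplus Z_2$, such that $(\tA,G)=(\tA_1,G_1)\oplus(\tA_2,G_2)$. The first summand is parabolic and the second is hyperbolic. Either may be absent.
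\end{assumption}

This assumption does not involve $\Gamma$, which may couple the summands in any positive way. Define
\[
\cA:=\tA|_{\ker(G-\Gamma)},\qquad \cS:=C_c^\infty((0,\infty);V).
\]
If $\cA$ generates a $C_0$-semigroup $\cT$ and $G-\Gamma$ is surjective, then \eqref{sys} has a unique classical solution for $z_0\in D(\cA)$ and $u\in\cS$; see Section~\ref{S3}.

\begin{definition}\label{wp}
System \eqref{sys} is \emph{well-posed} if $\cA$ is a generator, $G-\Gamma$ is surjective, and these classical solutions satisfy
\[
\|z(\tau)\|\le c_\tau\big(\|z_0\|+\|u\|_{L^p(0,\tau;V)}\big),\qquad\tau>0 .
\]
By density, all $z_0\in X$ and $u\in L^p_{loc}(\R_+;V)$ then have a mild solution $z\in C(\R_+;X)$. A well-posed system is called
\begin{itemize}
\item \emph{strongly well-posed} if $\|Gz\|_{L^p(0,\tau;V)}$ obeys the same bound;
\item \emph{positive} if $z_0\ge0$ and $u\ge0$ imply $z\ge0$;
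\item \emph{exponentially $L^q$-input-to-state stable (ISS)} if there are $M,\varepsilon>0$ such that $\|z(t)\|\le Me^{-\varepsilon t}\|z_0\|+M\|u\|_{L^q(0,t;V)}$ for all $t$, $z_0$ and $u$.
\end{itemize}
\end{definition}

The first notion corresponds to that of \cite{EZZ}. The second is the one customary for hyperbolic boundary value problems \cite{Kr,Ra}.

\begin{theorem}\label{main}
Under Assumptions~\ref{A1} and~\ref{A2}, system \eqref{sys} is strongly well-posed and positive if and only if \textup{(E1)--(E3)} hold. Moreover:
\begin{enumerate}[(a)]
\item The estimates \textup{(E2)} and \textup{(E3)} always hold on $V_2$ and $X_2$, respectively.
\item Suppose that, for some $c_0>0$ and all large $\lambda$,
\begin{equation}\label{lower}
\|D_\lambda v\|\ge c_0\lambda^{-1/p}\|v\|,\qquad v\in\Gamma Z_1 .
\end{equation}
Then the word ``strongly'' can be omitted. In particular, if $(\tA,G)$ is hyperbolic, then \eqref{sys} is well-posed and positive if and only if \textup{(E1)} holds.
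\item Let \textup{(E1)--(E3)} hold and $q\in[p,\infty]$. Then \eqref{sys} is exponentially $L^q$-ISS if and only if $s(A)<0$ and $r(\Gamma D_0)<1$.
\end{enumerate}
\end{theorem}

Condition \eqref{lower} holds, for instance, when all outputs of the parabolic part enter delay lines. The heart of the proof is the following theorem.

\begin{theorem}\label{adm}
Let Assumption~\ref{A1} hold.
\begin{enumerate}[(i)]
\item Let $(\tA,G)$ be parabolic and let $Y$ be any Banach lattice. A positive $C\in\cL(D(A),Y)$ is admissible if and only if $\|CR(\lambda,A)\|=O(\lambda^{-1/p'})$ as $\lambda\to+\infty$. The operator $B$ is admissible if and only if \textup{(E2)} holds.
\item Let $(\tA,G)$ be hyperbolic and let $Y$ be an $L^p$-space. For every positive $\Lambda\in\cL(Z,Y)$, the restriction $\Lambda|_{D(A)}$ is admissible.
\item If $T$ is left-invertible, then $B$ is admissible. Hence $(\tA,G)$ is hyperbolic whenever $T$ extends to a group.
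\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:pos}
Part (i) fails without positivity of $C$. Let $p<2$, $A=\Delta-1$ on $L^p(\R)$, and $C=(-A)^{1/p}$. The resolvent estimate holds, but admissibility would give the false embedding of $L^p(\R)$ into the Besov space $B^0_{p,p}(\R)$. For $p>2$ the dual example concerns control operators. For $p=2$, part (iii) also follows from Weiss's theorem on left-invertible semigroups \cite{WeC}.
\end{remark}

\begin{remark}\label{rem:E1}
One cannot replace (E1) by strong convergence $\Gamma D_\lambda\to0$. On $L^p(0,1;\ell^p)$ take $\tA=-\partial_s$, $Gg=g(0)$ and $\Gamma g=(2g_k(1/k))_{k\ge1}$. Then $\Gamma D_\lambda=\operatorname{diag}(2e^{-\lambda/k})$ tends to $0$ strongly, yet $\cA$ has the eigenvalues $k\log2$. With $p=1$ this example satisfies the hypotheses of \cite[Thm.~2.1]{EZZ}, so the case $p=1$ of that theorem needs a further condition such as (E1).
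\end{remark}

For groups, generation can be decided without any boundary space.

\begin{theorem}\label{dom}
Let $A$ generate a $C_0$-group $T$ on an $L^p$-space $X$, with $T(t)\ge0$ for $t\ge0$. Let $\cA$ be any operator in $X$ such that, for all large $\lambda$,
\[
\lambda\in\rho(\cA)\qquad\text{and}\qquad R(\lambda,\cA)\ge R(\lambda,A).
\]
Then $\cA$ generates a positive $C_0$-semigroup.
\end{theorem}

In particular, $A+P$ is a generator if $P\in\cL(D(A),X)$ is positive and $r(PR(\lambda,A))<1$ for some $\lambda>\omega_0(T)$. This is the conclusion of Desch's theorem, which fails on $L^p$ for general positive semigroups \cite{Ar,AR}.

\section{Preliminaries on positive boundary control systems}\label{S3}

We first recall standard facts \cite{Fa,Gr,St}. They need only that $A$ is a generator and $G$ is surjective, so they also apply to $(\tA,G-\Gamma)$ when \eqref{sys} is well-posed.

For $x\in D(A)$ and $v\in\cS$, the function $z(t)=T(t)x+\Phi_tv$ is the unique classical solution of $\dot z=\tA z$, $Gz=v$, $z(0)=x$. It is continuous and exponentially bounded in $Z$, and
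\begin{equation}\label{lap}
\hat z(\lambda)=R(\lambda,A)x+D_\lambda\hat v(\lambda),\qquad\lambda>\omega_0(T).
\end{equation}
If $B$ is admissible, then $t\mapsto\Phi_tv$ is continuous in $X$ for $v\in L^p_{loc}(\R_+;V)$. Admissibility of $B$ and of $C$ implies, respectively,
\begin{equation}\label{nec}
\|D_\lambda\|=O(\lambda^{-1/p}),\qquad \|CR(\lambda,A)\|=O(\lambda^{-1/p'})\qquad(\lambda\to+\infty).
\end{equation}
If $\omega_0(T)<0$, the admissibility constants are bounded uniformly in $\tau$. Replacing $\tA$ by $\tA-\omega$ will be called \emph{rescaling}. It replaces $D_\lambda$ by $D_{\lambda+\omega}$ and preserves admissibility, well-posedness, positivity and the two classes of Definition~\ref{types}.

Put $H(\lambda):=\Gamma D_\lambda$. If $I-H(\lambda)=(G-\Gamma)D_\lambda$ is invertible, then substituting \eqref{ell} into the boundary condition shows that $G-\Gamma$ is surjective and $\lambda\in\rho(\cA)$. It also gives
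\begin{equation}\label{res}
D^\Gamma_\lambda=D_\lambda(I-H(\lambda))^{-1},\qquad R(\lambda,\cA)=R(\lambda,A)+D_\lambda^\Gamma\,\Gamma R(\lambda,A),
\end{equation}
where $D^\Gamma_\lambda$ is the Dirichlet operator of $(\tA,G-\Gamma)$.

Now let Assumption~\ref{A1} hold. Since $D_\lambda=D_\mu+(\mu-\lambda)R(\lambda,A)D_\mu$, the families $D_\lambda$ and $H(\lambda)$ are positive and decreasing on $(\omega_0(T),\infty)$. Since $R(n,A_{-1})B=D_n$, we have
\begin{equation}\label{reg}
nR(n,A_{-1})\Phi_tv=\int_0^tT(s)\,nD_nv(t-s)\dd s .
\end{equation}
Hence $\Phi_tv\ge0$ whenever $v\ge0$ and $\Phi_tv\in X$.

We use two further published results. First, $s(A)=\omega_0(T)$ for positive semigroups on $L^p$ \cite{Weis}. The second is the maximal theorem of Le Merdy and Xu.

\begin{lemma}[{\cite[Sect.~4]{LMX}}]\label{max}
Let $T$ be a bounded analytic semigroup of positive contractions on an $L^p$-space $X$. For $x\in X$, the function
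\[
x^\sharp:=\sup_{t>0}|T(t)x|+\sup_{t>0}|tAT(t)x|
\]
belongs to $X$, and $\|x^\sharp\|\le c\|x\|$.
\end{lemma}

Let $E$ be an $L^p$-space, $J$ an open interval, and $y\in L^p_{loc}(J;E)$. Define, pointwise on the underlying measure space,
\[
[y]:=\Big(\int_J|y(t)|^p\dd t\Big)^{1/p}.
\]
Fubini's theorem gives $\|[y]\|_E=\|y\|_{L^p(J;E)}$. By H\"older's inequality and the separability of $L^{p'}(J)$, for $w\in E$ we have
\begin{equation}\label{test}
[y]\le w\iff\int_J\phi(t)y(t)\dd t\le w\quad\text{for all }\phi\in C_c^\infty(J)\text{ with }\|\phi\|_{p'}\le1 .
\end{equation}
The next lemma is Weis's convolution estimate \cite{Weis}, written as an order inequality. Its point is that the majorant solves the elliptic problem, so it lies in the domain of every boundary operator.

\begin{lemma}\label{barrier}
Let Assumption~\ref{A1} hold and $\omega_0(T)<0$. Let $f\in L^p(\R_+;X)$ and $v\in L^p(\R_+;V)$ be such that
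\[
z(t):=\int_0^tT(t-s)f(s)\dd s+\Phi_tv
\]
is continuous in $X$. Then
\[
[z]\le w:=R(0,A)[f]+D_0[v]\in Z .
\]
If, moreover, $z$ is continuous in $Z$ on an open interval $J$, and $\Lambda\in\cL(Z,Y)$ is positive with $Y$ an $L^p$-space, then $[\Lambda z|_J]\le\Lambda w$.
\end{lemma}

\begin{proof}
Let $\phi\in C_c^\infty(0,\infty)$ with $\|\phi\|_{p'}\le1$. Put
\[
f_s:=\int_0^\infty\phi(t+s)f(t)\dd t,\qquad v_s:=\int_0^\infty\phi(t+s)v(t)\dd t .
\]
Then $f_s\le[f]$ and $v_s\le[v]$. By \eqref{reg}, Fubini's theorem and the identity $R(0,A)D_n=R(n,A)D_0$,
\[
nR(n,A)\int_0^\infty\phi z\dd t=\int_0^\infty T(s)\big(nR(n,A)f_s+nD_nv_s\big)\dd s\le nR(n,A)w .
\]
Letting $n\to\infty$ gives $\int\phi z\le w$, so $[z]\le w$ by \eqref{test}. If $\phi$ is supported in $J$, then $\int\phi z$ is an integral in $Z$. Applying $\Lambda$ gives $\int\phi\,\Lambda z\le\Lambda w$, and \eqref{test} applies again.
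\end{proof}

The case $v=0$ of the first assertion holds for every exponentially stable positive semigroup on $X$, since it involves no boundary operators.

\section{Proof of the main results}\label{S4}

\subsection{Proof of Theorem~\ref{adm}}

The following lemma turns a bound at each single scale into a bound on the sum over all scales. It does not require analyticity.

\begin{lemma}\label{wolff}
Let $A$ generate a positive contraction semigroup on an $L^p$-space $X$, and let $Y$ be a Banach lattice. Let $C\in\cL(D(A),Y)$ be positive, with $\|CR(\lambda,A)\|\le M\lambda^{-1/p'}$ for $\lambda\ge1$. Choose $L>1$ with
\begin{equation}\label{L}
L^{-1/p'}+4L^{-1/p}\le\tfrac12 ,
\end{equation}
and put $\lambda_k:=L^k$ and $J_k:=\lambda_kR(\lambda_k,A)$. Then there is $c=c(p,L)$ such that
\[
\sum_{k\ge0}\lambda_k^{-1}\|CJ_kx\|^p\le cM^p\|x\|^p,\qquad 0\le x\in X .
\]
\end{lemma}

\begin{proof}
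Put $\theta:=1/L$ and $a_k:=J_kx\ge0$. The $J_k$ are commuting positive contractions, and the resolvent identity gives
\begin{equation}\label{conv}
a_k=\theta a_{k+1}+(1-\theta)J_ka_{k+1}.
\end{equation}

\smallskip\noindent\textbf{Step 1.} We show that the large upward jumps $d_k:=(a_{k+1}-2a_k)_+$ are $p$-summable.

By convexity, the function
\[
\Theta(a,b):=\theta a^p+(1-\theta)b^p-\big(\theta a+(1-\theta)b\big)^p
\]
is nonnegative for $a,b\ge0$. By strict convexity and homogeneity, there is $\delta=\delta(p,L)>0$ such that $\Theta(a,b)\ge\delta a^p$ whenever $0\le b\le a/2$.

At a point where $d_k>0$ we have $a_k<a_{k+1}/2$, so \eqref{conv} forces $J_ka_{k+1}<a_{k+1}/2$. Since also $d_k\le a_{k+1}$, we obtain $\delta d_k^p\le\Theta(a_{k+1},J_ka_{k+1})$ almost everywhere. Integrating and using \eqref{conv},
\[
\delta\|d_k\|^p\le\theta\|a_{k+1}\|^p+(1-\theta)\|J_ka_{k+1}\|^p-\|a_k\|^p\le\|a_{k+1}\|^p-\|a_k\|^p .
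\]
The right-hand side telescopes, and $\|a_k\|\le\|x\|$. Therefore
\begin{equation}\label{jumps}
\sum_{k\ge0}\|d_k\|^p\le\delta^{-1}\|x\|^p .
\end{equation}

\smallskip\noindent\textbf{Step 2.} We compare each scale with its two neighbours.

Let $k\ge1$. By the definition of $d_k$,
\[
a_{k+1}\le d_k+2d_{k-1}+4a_{k-1}.
\]
By \eqref{conv} with index $k-1$, we have $(1-\theta)J_ka_{k-1}=(1-\theta)J_{k-1}a_k\le a_{k-1}$. Inserting both inequalities in the last term of \eqref{conv} gives
\[
0\le a_k\le\theta a_{k+1}+4a_{k-1}+J_k(d_k+2d_{k-1}).
\]
All terms lie in $D(A)$, so we may apply $C$. Put $\beta_k:=\lambda_k^{-1/p}\|Ca_k\|$. Since $\|CJ_k\|\le M\lambda_k^{1/p}$, we get $\beta_k\le M\|x\|$ for all $k\ge0$, and
\[
\beta_k\le L^{-1/p'}\beta_{k+1}+4L^{-1/p}\beta_{k-1}+M\big(\|d_k\|+2\|d_{k-1}\|\big),\qquad k\ge1 .
\]
Let $\sigma_n:=(\sum_{k=1}^n\beta_k^p)^{1/p}$. Minkowski's inequality, \eqref{L} and \eqref{jumps} yield
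\[
\sigma_n\le\tfrac12\big(\sigma_n+M\|x\|\big)+3M\delta^{-1/p}\|x\| .
\]
Hence $\sigma_n\le(1+6\delta^{-1/p})M\|x\|$ for all $n$. Together with $\beta_0\le M\|x\|$, this proves the lemma.
\end{proof}

\noindent\emph{Proof of} (i). Necessity is \eqref{nec}. For sufficiency, rescale so that $T$ is contractive, bounded analytic and exponentially stable. Then Lemma~\ref{wolff} applies to $C$.

Let $x\in D(A)$ and $\lambda_{k+1}^{-1}\le t\le\lambda_k^{-1}$. We have
\[
T(t)x=t^{-1}R(t^{-1},A)\big(T(t)x-tAT(t)x\big),\qquad 0\le t^{-1}R(t^{-1},A)\le LJ_k .
\]
Thus $\pm T(t)x\le LJ_kx^\sharp$, and so $\|CT(t)x\|\le L\|CJ_kx^\sharp\|$. By Lemmas~\ref{wolff} and~\ref{max},
\[
\int_0^1\|CT(t)x\|^p\dd t\le L^p\sum_{k\ge0}\lambda_k^{-1}\|CJ_kx^\sharp\|^p\le c\|x^\sharp\|^p\le c\|x\|^p .
\]

For $B$ we use duality. The adjoint semigroup is positive, contractive and analytic on the $L^{p'}$-space $X^*$. The operator $B^*\in\cL(D(A^*),V^*)$ satisfies $B^*R(\lambda,A^*)=D_\lambda^*$. It is positive, because $B^*x^*=\lim_nnD_n^*x^*$ for $x^*\in D(A^*)$. If (E2) holds, then the assertion just proved, with $p'$ in place of $p$, gives
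\[
\|B^*T^*(\cdot)x^*\|_{L^{p'}(0,1;V^*)}\le c\|x^*\|,\qquad x^*\in D(A^*).
\]
Since $\langle\Phi_1v,x^*\rangle=\int_0^1\langle v(s),B^*T^*(1-s)x^*\rangle\dd s$, it follows that $\|\Phi_1v\|\le c\|v\|_{L^p}$ for $v\in\cS$. Hence $B$ is admissible.

\smallskip\noindent\emph{Proof of} (ii). Rescale so that $\omega_0(T)<0$, and let $x\in D(A)$. By (H1), (H2) and the open mapping theorem,
\[
x=T(\tau)x_0+\Phi_\tau v\qquad\text{with}\qquad\|x_0\|+\|v\|_{L^p(0,\tau;V)}\le c\|x\| .
\]
Extend $v$ by zero. Put $f(s):=\tau^{-1}T(s)x_0$ for $s<\tau$, and $f(s):=0$ otherwise. The function $z$ of Lemma~\ref{barrier} is continuous in $X$ by (H1), and
\[
z(t)=T(t)x_0+T(t-\tau)\Phi_\tau v=T(t-\tau)x,\qquad t\ge\tau .
\]
So $z$ is continuous in $Z$ on $(\tau,\infty)$, although $x_0$ and $v$ have no regularity. The lemma gives
\[
\|\Lambda T(\cdot)x\|_{L^p(\R_+;Y)}\le\|\Lambda R(0,A)\|\,\|f\|_{L^p}+\|\Lambda D_0\|\,\|v\|_{L^p}\le c\|x\| .
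\]

\smallskip\noindent\emph{Proof of} (iii). Rescale as before. Left-invertibility gives $\|x\|\le c\|T(t)x\|$ for $0\le t\le1$. Let $v\in\cS$ be supported in $(0,1)$. Then $\Phi_{1+t}v=T(t)\Phi_1v$, so Lemma~\ref{barrier} with $f=0$ gives
\[
\|\Phi_1v\|\le c\Big(\int_1^2\|\Phi_tv\|^p\dd t\Big)^{1/p}\le c\|D_0\|\,\|v\|_{L^p}.
\]
Such $v$ are dense in $L^p(0,1;V)$, so $B$ is admissible. For a group, (H2) is trivial. \qed

\subsection{Proof of Theorem~\ref{main}}

Assertion (a) follows from (H1), Theorem~\ref{adm}(ii) and \eqref{nec}. We prove the rest in four steps.

\smallskip\noindent\textbf{Step 1.} \emph{Sufficiency.} Assume (E1)--(E3). Applying Theorem~\ref{adm} to each summand shows that $B$ and $\Gamma|_{D(A)}$ are admissible. Rescale by the number in (E1), so that $\omega_0(T)<0$ and $r(H(0))<1$. Then $x\mapsto\Gamma T(\cdot)x$ extends to a bounded operator $\Psi\colon X\to L^p(\R_+;V)$. It is positive, because the nonnegative elements of $D(A)$ are dense in the positive cone.

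For $v\in\cS$ put $(Fv)(t):=\Gamma\Phi_tv$. Lemma~\ref{barrier} gives
\[
[Fv]\le H(0)[v].
\]
Hence $F$ extends to a bounded, positive and causal operator on $L^p(\R_+;V)$, and the inequality persists by continuity. Iteration gives $[F^nv]\le H(0)^n[v]$, so $\|F^n\|\le\|H(0)^n\|$. Thus $(I-F)^{-1}=\sum_{n\ge0}F^n$ is bounded, positive and causal.

For $x\in X$ and $u\in L^p(\R_+;V)$ define
\begin{equation}\label{sol}
v:=(I-F)^{-1}(\Psi x+u),\qquad z(t):=T(t)x+\Phi_tv .
\end{equation}
Then $z$ is continuous in $X$, it is nonnegative for nonnegative data, and by causality
\begin{equation}\label{est}
\|z(\tau)\|+\|v\|_{L^p(0,\tau;V)}\le c\big(\|x\|+\|u\|_{L^p(0,\tau;V)}\big),
\end{equation}
with $c$ independent of $\tau$.

It remains to identify $z$. Let $\lambda>0$, so that $r(H(\lambda))\le r(H(0))<1$. By \eqref{lap} and density, $\widehat{Fv}(\lambda)=H(\lambda)\hat v(\lambda)$ and $\widehat{\Psi x}(\lambda)=\Gamma R(\lambda,A)x$. Together with \eqref{res}, this gives
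\begin{align}
\hat v(\lambda)&=(I-H(\lambda))^{-1}\big(\Gamma R(\lambda,A)x+\hat u(\lambda)\big),\notag\\
\hat z(\lambda)&=R(\lambda,A)x+D_\lambda\hat v(\lambda)=R(\lambda,\cA)x+D_\lambda^\Gamma\hat u(\lambda).\label{zhat}
\end{align}
For $u=0$, the maps $\cT(t)\colon x\mapsto z(t)$ form a bounded, strongly continuous family with Laplace transform $R(\cdot,\cA)$. So $\cT$ is a $C_0$-semigroup with generator $\cA$ \cite[Thm.~3.1.7]{ABHN}, and $\cT(t)\ge T(t)$ by \eqref{sol}.

Let $x\in D(\cA)$ and $u\in\cS$. By \eqref{lap} for the pair $(\tA,G-\Gamma)$, the classical solution of \eqref{sys} has Laplace transform \eqref{zhat}, and so it equals $z$. Since $G\hat z=\hat v$, we also have $Gz=v$. Now \eqref{est} is strong well-posedness. By density all mild solutions are given by \eqref{sol}, so the system is positive.

\smallskip\noindent\textbf{Step 2.} \emph{Necessity.} Let \eqref{sys} be well-posed and positive, and let $\lambda>\max\{\omega_0(T),\omega_0(\cT)\}$. Both $G$ and $G-\Gamma$ map $\ker(\lambda-\tA)$ isomorphically onto $V$. Hence $I-H(\lambda)$ is invertible, and
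\[
(I-H(\lambda))^{-1}=GD_\lambda^\Gamma=I+\Gamma D_\lambda^\Gamma .
\]
Take $z_0=0$ and $u(t)=\phi(t)v$, with $0\le\phi\in C_c^\infty(0,\infty)$ and $0\le v\in V$. Then \eqref{lap} for the closed loop shows that $D_\lambda^\Gamma\ge0$. Therefore $(I-H(\lambda))^{-1}\ge I$, and
\[
0\le\sum_{k<n}H(\lambda)^k=(I-H(\lambda))^{-1}\big(I-H(\lambda)^n\big)\le(I-H(\lambda))^{-1}.
\]
So $r(H(\lambda))\le1$. The spectral radius of a positive operator belongs to its spectrum, and $1$ does not. Hence $r(H(\lambda))<1$, which is (E1).

By \eqref{res},
\[
0\le D_\lambda\le D_\lambda^\Gamma,\qquad 0\le\Gamma R(\lambda,A)\le(I-H(\lambda))^{-1}\Gamma R(\lambda,A)=GR(\lambda,\cA).
\]
The control operator of the closed loop is admissible, so \eqref{nec} gives (E2). If the system is strongly well-posed, then $G|_{D(\cA)}$ is admissible for $\cT$, and \eqref{nec} gives (E3).

\smallskip\noindent\textbf{Step 3.} \emph{Proof of} (b). Step 2 obtained (E1) and (E2) from well-posedness and positivity alone. Whenever (E1) holds and $\cA$ is a generator, \eqref{res} yields $0\le D_\lambda\Gamma R(\lambda,A)\le R(\lambda,\cA)$ for large $\lambda$. Consequently
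\[
\|D_\lambda\Gamma R(\lambda,A)\|\le c/\lambda .
\]
By \eqref{lower} this implies (E3) on $X_1$, and (a) gives (E3) on $X_2$. If there is no parabolic summand, then \eqref{lower} is vacuous and (E2), (E3) hold by (a).

\smallskip\noindent\textbf{Step 4.} \emph{Proof of} (c). Let $s(A)<0$ and $r(H(0))<1$. Then $\omega_0(T)<0$. Since $H$ is norm continuous and the spectral radius is upper semicontinuous, (E1) holds at some $\lambda=-\varepsilon<0$. Step 1, with this rescaling, gives $\|\cT(t)\|\le ce^{-\varepsilon t}$. Split $(0,t)$ into the sets $I_n:=(t-n-1,t-n)\cap(0,t)$. Then, for $q\ge p$,
\[
\|z(t)\|\le ce^{-\varepsilon t}\|z_0\|+c\sum_{n\ge0}e^{-\varepsilon n}\|u\|_{L^p(I_n;V)}\le ce^{-\varepsilon t}\|z_0\|+c\|u\|_{L^q(0,t;V)} .
\]
Conversely, exponential ISS implies $\omega_0(\cT)<0$. Since $0\le T\le\cT$, also $s(A)\le\omega_0(T)<0$. Step 2 with $\lambda=0$ gives $r(H(0))<1$. \qed

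\subsection{Proof of Theorem~\ref{dom}}

Rescale both operators so that $\omega_0(T)<0$ and the hypothesis holds for all $\lambda\ge0$. Consider the Yosida approximations
\[
A_n:=n^2R(n,A)-n,\qquad\cA_n:=n^2R(n,\cA)-n .
\]
The exponential series shows that $0\le e^{tA_n}\le e^{t\cA_n}$. For $\lambda\ge0$ we have $\lambda\in\rho(\cA_n)$ and
\[
R(\lambda,\cA_n)=\frac1{n+\lambda}+\frac{n^2}{(n+\lambda)^2}R\Big(\frac{n\lambda}{n+\lambda},\cA\Big)\longrightarrow R(\lambda,\cA)
\]
in operator norm. The spectral bound of the bounded generator $\cA_n$ of a positive semigroup belongs to its spectrum. So it is negative, and $e^{t\cA_n}$ is exponentially stable.

Let $M:=\sup_{0\le s\le1}\|T(-s)\|$. For $x\in X$ and $x^*\in X^*$ put
\[
x_n:=\int_0^1e^{\sigma A_n}T(-\sigma)x\dd\sigma,\qquad x_n^*:=\int_0^1e^{sA_n^*}T(-s)^*x^*\dd s .
\]
Then $x_n\to x$ and, as $X$ is reflexive, $x_n^*\to x^*$. Let $f(s):=|T(s-1)x|$ on $(0,1)$ and $f:=0$ elsewhere, and put $z_n(t):=\int_0^te^{(t-s)\cA_n}f(s)\dd s$. Lemma~\ref{barrier} gives $\|z_n\|_{L^p(\R_+;X)}\le M\|R(0,\cA_n)\|\,\|x\|$. By domination, for every $t\ge0$,
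\begin{align*}
|\langle e^{t\cA_n}x_n,x_n^*\rangle|
&\le\int_0^1\!\!\int_0^1\big\langle e^{(s+t+\sigma)\cA_n}|T(-\sigma)x|,\,|T(-s)^*x^*|\big\rangle\dd\sigma\dd s\\
&=\int_0^1\big\langle z_n(t+s+1),\,|T(-s)^*x^*|\big\rangle\dd s
\le M^2\|R(0,\cA_n)\|\,\|x\|\,\|x^*\| .
\end{align*}
Integrate against the probability density $\lambda^mt^{m-1}e^{-\lambda t}/(m-1)!$ and let $n\to\infty$. This yields
\[
\|\lambda^mR(\lambda,\cA)^m\|\le M^2\|R(0,\cA)\|,\qquad\lambda>0,\ m\ge1 .
\]
On a reflexive space this estimate implies that $\cA$ is densely defined \cite[Prop.~3.3.8]{ABHN}. By the Hille--Yosida theorem $\cA$ is a generator. Its semigroup is positive because its resolvent is. \qed

\section{Application: ISS of a heat equation with delayed sensor feedback}\label{S5}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded smooth domain, and let $b>0$. The sensor is a finite positive Borel measure $\mu$ with compact support in $\Omega$. Put $W:=L^p(\mu)$. We assume only that restriction of smooth functions extends to a bounded operator $S\colon W^{2,p}(\Omega)\to W$. For $p>d/2$ this is automatic. The measurement passes through a delay line and returns as a boundary heat flux:
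\begin{equation}\label{heat}
\begin{cases}
\partial_tz=\Delta z-bz&\text{in }\Omega,\\
\partial_ty=-\partial_sy&\text{for }s\in(0,1),\\
\partial_\nu z(t)=Py(t,\cdot)+u_1(t)&\text{on }\partial\Omega,\\
y(t,0)=Sz(t)+u_2(t).
\end{cases}
\end{equation}
Here $P\colon W^{1,p}(0,1;W)\to L^p(\partial\Omega)$ is any bounded positive operator. This allows distributed delays, and point delays that depend on both the sensor and the actuator position.

Let $X_1:=L^p(\Omega)$ and $V_1:=L^p(\partial\Omega)$. Let $A_1=\Delta-b$ with homogeneous Neumann conditions. It generates a positive analytic contraction semigroup $T_1$ whose kernel $k_t$ satisfies Gaussian upper bounds \cite{Ou}. For $\lambda\ge0$ let $N_\lambda g$ be the weak solution of
\[
(\lambda+b-\Delta)w=0,\qquad\partial_\nu w=g .
\]
The operator $N_\lambda$ is positive. Put $Z_1:=D(A_1)\oplus N_0V_1$, $\tA_1:=\Delta-b$ and $G_1:=\partial_\nu$. Since $Z_1\subset W^{2,p}_{loc}(\Omega)$, a cut-off defines $S$ on $Z_1$, and mollification shows that it is positive.

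The delay line is described by
\[
X_2:=L^p(0,1;W),\quad V_2:=W,\quad Z_2:=W^{1,p}(0,1;W),\quad\tA_2:=-\partial_s,\quad G_2y:=y(0).
\]
It is hyperbolic, because its input map at time $1$ is a surjective isometry. Its Dirichlet operator is $(e_\lambda v)(s):=e^{-\lambda s}v$. With $\Gamma(z,y):=(Py,Sz)$, system \eqref{heat} has the form \eqref{sys}, and Assumptions~\ref{A1} and~\ref{A2} hold.

\begin{theorem}\label{app}
System \eqref{heat} is well-posed if and only if, for some $c>0$,
\begin{equation}\label{ball}
\mu(B(x,\rho))\le c\rho^{d-2},\qquad x\in\R^d,\ 0<\rho\le1 .
\end{equation}
In that case it is strongly well-posed and positive. For $q\in[p,\infty]$, it is then exponentially $L^q$-ISS if and only if $r(Pe_0SN_0)<1$.
\end{theorem}

\begin{proof}
We first check that (E1) and (E2) always hold. For smooth $g>0$, H\"older's inequality gives $(N_\lambda g)^p\le(N_\lambda1)^{p-1}N_\lambda(g^p)$. Moreover,
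\[
N_\lambda1\le N_01\le c,\qquad\int_\Omega N_\lambda(g^p)=\frac1{\lambda+b}\int_{\partial\Omega}g^p .
\]
Hence $\|N_\lambda\|\le c\lambda^{-1/p}$, which is (E2) on $V_1$. For $g\ge0$ the function $N_\lambda g$ is nonnegative and subharmonic. The mean value inequality gives $\|SN_\lambda\|\le c\|N_\lambda\|$, and this tends to $0$. Since
\[
\Gamma D_\lambda=\begin{pmatrix}0&Pe_\lambda\\SN_\lambda&0\end{pmatrix},\qquad r(\Gamma D_\lambda)^2=r(Pe_\lambda SN_\lambda),\qquad 0\le Pe_\lambda\le Pe_0,
\]
condition (E1) holds.

Assume \eqref{ball}. Summing the Gaussian bound over dyadic annuli gives $\int k_t(x,\xi)\dd\mu(x)\le c(1+t^{-1})$, uniformly in $\xi$. By Jensen's inequality, $\|ST_1(t)\|\le c(1+t^{-1/p})$. Taking Laplace transforms gives (E3) on $X_1$. Theorem~\ref{main} now yields strong well-posedness and positivity. Since $s(A)=-b$, it also yields the ISS criterion.

Conversely, let \eqref{heat} be well-posed. We have $\Gamma Z_1\subset\{0\}\times V_2$, and
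\[
\|e_\lambda v\|^p=\frac{1-e^{-p\lambda}}{p\lambda}\|v\|^p .
\]
So \eqref{lower} holds, and Step 3 of the proof of Theorem~\ref{main} gives (E3). Fix $\psi\in C_c^\infty(B(0,2))$ with $\psi=1$ on $B(0,1)$. For $x\in\operatorname{supp}\mu$ and small $\rho$, put $\psi_\rho:=\psi((\cdot-x)/\rho)$ and $\lambda:=\rho^{-2}$. Then
\[
\mu(B(x,\rho))^{1/p}\le\|S\psi_\rho\|\le c\lambda^{-1/p'}\|(\lambda-A_1)\psi_\rho\|\le c\rho^{2/p'-2+d/p}=c\rho^{(d-2)/p}.
\]
Since $\mu$ is finite, \eqref{ball} follows.
\end{proof}

\begin{remark}
Condition \eqref{ball} depends on neither $p$ nor $P$. A point sensor gives a well-posed system for $d=2$. It does not for $d\ge3$, even when $p>d/2$. A sensor along a line segment gives a well-posed system for $d=3$. In both well-posed cases the exponent in (E3) is attained, so no estimate with a loss would suffice.
\end{remark}

\section{Conclusion}\label{S6}

For positive parabolic--hyperbolic systems on $L^p$, strong well-posedness with positive solutions is decided by the elliptic problem on the real axis, and exponential ISS is then decided at $\lambda=0$. Neither the exclusion of reflexive spaces nor an admissibility hypothesis on the feedback is needed for this class. The appendix shows that some structural assumption is unavoidable. We have not determined the largest class of positive semigroups for which (E1)--(E3) suffice.

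\appendix
\section{}\label{App}

In the first example below, (H2) fails because one inflow is not part of $G$. In the second, transport and parabolic damping act on the same component.

\begin{proposition}\label{counter}
For every $1<p<\infty$ there are systems satisfying Assumption~\ref{A1}, \textup{(H1)} and \textup{(E1)--(E3)}, with $T$ contractive, for which $\cA$ is not a generator. The semigroup $T$ can be chosen as the direct sum of a delay line and either
\begin{enumerate}[(i)]
\item the right shift on $L^p(0,1)$, or
\item the product of a positive isometric group and a positive analytic contraction semigroup commuting with it.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case we construct a generator $A_0$ on a space $X_0$ and a positive operator $C\colon D(A_0)\to\ell^p$ with
\begin{equation}\label{W}
\|CR(\lambda,A_0)\|\le c\lambda^{-1/p'},\qquad\lambda\ge1 .
\end{equation}
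We then take $X=X_0\oplus_pL^p(0,1;\ell^p)$, $V=\ell^p$ and $Z=D(A_0)\oplus W^{1,p}(0,1;\ell^p)$, and set
\[
\tA=A_0\oplus(-\partial_s),\qquad G(f,y)=y(0),\qquad\Gamma(f,y)=Cf .
\]
Here $\Gamma D_\lambda=0$, and Assumption~\ref{A1}, (H1) and (E1)--(E3) hold.

Let $T_0$ be the semigroup generated by $A_0$. Suppose that $f\in D(A_0)$ and that $CT_0(\cdot)f$ is smooth and vanishes near $t=0$. The classical solution starting at $(f,0)$ with $u=0$ then has $y(1,s)=CT_0(1-s)f$. So $\cA$ is not a generator if $\|CT_0(\cdot)f\|_{L^p(0,1;\ell^p)}/\|f\|$ is unbounded over such $f$.

We need one estimate. Let $h\in L^p(\R)$, $\kappa\ge\lambda\ge1$, and $g(s):=\int_{-\infty}^se^{-\kappa(s-\sigma)}h(\sigma)\dd\sigma$. H\"older's inequality gives
\[
|g(s)|^p\le\kappa^{1-p}\int_{-\infty}^se^{-\kappa(s-\sigma)}|h(\sigma)|^p\dd\sigma .
\]
The points $2^{-m}$ with $2^m\le\lambda$ are $1/\lambda$-separated. Therefore
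\begin{equation}\label{sep}
\|g\|_\infty\le\kappa^{-1/p'}\|h\|,\qquad\sum_{2^m\le\lambda}|g(2^{-m})|^p\le c\lambda^{1-p}\|h\|^p .
\end{equation}
All indices $k,m$ below are positive integers.

(i) Let $X_0=L^p(0,1)$ and $A_0=-\partial_s$ with the condition $f(0)=0$. Put $Cf:=(f(2^{-m}))_m$. For $g=R(\lambda,A_0)h$ we also have $|g(2^{-m})|\le2^{-m/p'}\|h\|$. Using this for $2^m>\lambda$, and \eqref{sep} for the other $m$, proves \eqref{W}. A function $f\in C_c^\infty(2^{-n-1},2^{-n})$ passes the $n$ points $2^{-1},\dots,2^{-n}$ before time $1$. Hence $\|CT_0(\cdot)f\|_{L^p(0,1;\ell^p)}^p=n\|f\|^p$.

(ii) Let $X_0=L^p(\R;\ell^p)$ and $(T_0(t)f)_k(s)=e^{-2^kt}f_k(s-t)$. Put
\[
(Cf)_m:=\sum_{k<m}\frac{f_k(2^{-m})}{m-k}.
\]
Let $g=R(\lambda,A_0)h$ and $2^n\le\lambda<2^{n+1}$. Then \eqref{sep} applies to $g_k$ with $\kappa=\lambda+2^k$. We split the pairs $(k,m)$ into three groups.
\begin{itemize}
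\item For $m\le n$, use H\"older's inequality in $k$ and the second estimate in \eqref{sep}.
\item For $k\le n<m$, use the first estimate in \eqref{sep} and Hilbert's inequality for the matrix $1/(m-k)$.
\item For $n<k<m$, use the inclusion $\ell^1*\ell^p\subset\ell^p$ and the bound $\sum_{k>n}\|g_k\|_\infty\le c2^{-n/p'}\|h\|$.
\end{itemize}
Each group contributes at most $c\lambda^{-1/p'}\|h\|$ to $\|Cg\|$, which proves \eqref{W}.

Finally take $0\le\phi\in C_c^\infty(-2^{-N},0)$, and let $f_k=\phi$ for $k\le N$ and $f_k=0$ otherwise. For $k<m\le N$ we have $2^kt\le1$ whenever $\phi(2^{-m}-t)\ne0$. Thus
\[
(CT_0(t)f)_m\ge e^{-1}(\log m)\,\phi(2^{-m}-t),\qquad m\le N .
\]
Since $\|f\|^p=N\|\phi\|^p$, the ratio $\|CT_0(\cdot)f\|_{L^p(0,1;\ell^p)}/\|f\|$ is at least a constant times $\log N$.
\end{proof}

For $p=2$, example (i) is an elementary positive instance of the failure of the Weiss conjecture for shifts with infinite-dimensional output, first shown in \cite{JPP}. In both examples $R(\lambda,\cA)\ge R(\lambda,A)$ by \eqref{res}. So the group in Theorem~\ref{dom} cannot be replaced by a contraction semigroup.

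\begin{thebibliography}{99}
\bibitem{Ar} W. Arendt, Resolvent positive operators, \emph{Proc. London Math. Soc.} 54 (1987), 321--349.
\bibitem{ABHN} W. Arendt, C. J. K. Batty, M. Hieber and F. Neubrander, \emph{Vector-valued Laplace Transforms and Cauchy Problems}, 2nd ed., Birkh\"auser, 2011.
\bibitem{AR} W. Arendt and A. Rhandi, Perturbation of positive semigroups, \emph{Arch. Math.} 56 (1991), 107--119.
\bibitem{AGPS} S. Arora, J. Gl\"uck, L. Paunonen and F. L. Schwenninger, Limit-case admissibility for positive infinite-dimensional systems, \emph{J. Differential Equations} 440 (2025), 113435.
\bibitem{BE} A. Barbieri and K.-J. Engel, On structured perturbations of positive semigroups, arXiv:2405.18947.
\bibitem{CM} A. Cheng and K. Morris, Well-posedness of boundary control systems, \emph{SIAM J. Control Optim.} 42 (2003), 1244--1265.
\bibitem{CW} R. F. Curtain and G. Weiss, Well posedness of triples of operators (in the sense of linear systems theory), in \emph{Control and Estimation of Distributed Parameter Systems}, Birkh\"auser, 1989, 41--59.
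\bibitem{ELLC} Y. El Gantouh, Y. Liu, J. Lu and J. Cao, Admissibility of control operators for positive semigroups and robustness of input-to-state stability, arXiv:2503.04097.
\bibitem{EM} Y. El Gantouh and M. Mahinzaeim, Exponential stability of abstract boundary-coupled positive systems, arXiv:2606.23549.
\bibitem{EZZ} Y. El Gantouh, J. Zheng and G. Zhu, Well-posedness of boundary control systems and application to ISS for coupled heat equations with boundary disturbances and delays, arXiv:2603.12029.
\bibitem{EZZL} Y. El Gantouh, J. Zheng, G. Zhu and D. Li, A spectral-based ISS small-gain theorem for boundary control systems with infinite couplings, arXiv:2604.11031.
\bibitem{Fa} H. O. Fattorini, Boundary control systems, \emph{SIAM J. Control} 6 (1968), 349--385.
\bibitem{Gr} G. Greiner, Perturbing the boundary conditions of a generator, \emph{Houston J. Math.} 13 (1987), 213--229.
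\bibitem{HK} B. H. Haak and P. C. Kunstmann, Weighted admissibility and wellposedness of linear systems in Banach spaces, \emph{SIAM J. Control Optim.} 45 (2007), 2094--2118.
\bibitem{HMR} S. Hadd, R. Manzo and A. Rhandi, Unbounded perturbations of the generator domain, \emph{Discrete Contin. Dyn. Syst.} 35 (2015), 703--723.
\bibitem{HW} L. I. Hedberg and T. H. Wolff, Thin sets in nonlinear potential theory, \emph{Ann. Inst. Fourier} 33 (1983), 161--187.
\bibitem{JP} B. Jacob and J. R. Partington, The Weiss conjecture on admissibility of observation operators for contraction semigroups, \emph{Integral Equations Operator Theory} 40 (2001), 231--243.
\bibitem{JPP} B. Jacob, J. R. Partington and S. Pott, Admissible and weakly admissible observation operators for the right shift semigroup, \emph{Proc. Edinb. Math. Soc.} 45 (2002), 353--362.
\bibitem{JZ} B. Jacob and H. Zwart, Counterexamples concerning observation operators for $C_0$-semigroups, \emph{SIAM J. Control Optim.} 43 (2004), 137--153.
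\bibitem{Kr} H.-O. Kreiss, Initial boundary value problems for hyperbolic systems, \emph{Comm. Pure Appl. Math.} 23 (1970), 277--298.
\bibitem{LM} C. Le Merdy, The Weiss conjecture for bounded analytic semigroups, \emph{J. London Math. Soc.} 67 (2003), 715--738.
\bibitem{LMX} C. Le Merdy and Q. Xu, Maximal theorems and square functions for analytic operators on $L^p$-spaces, \emph{J. London Math. Soc.} 86 (2012), 343--365.
\bibitem{Ou} E. M. Ouhabaz, \emph{Analysis of Heat Equations on Domains}, Princeton University Press, 2005.
\bibitem{PS} P. Preu{\ss}ler and F. L. Schwenninger, On checking $L^p$-admissibility for parabolic control systems, arXiv:2404.06250.
\bibitem{Ra} J. Rauch, $L_2$ is a continuable initial condition for Kreiss' mixed problems, \emph{Comm. Pure Appl. Math.} 25 (1972), 265--285.
\bibitem{Sa} D. Salamon, Infinite dimensional linear systems with unbounded control and observation: a functional analytic approach, \emph{Trans. Amer. Math. Soc.} 300 (1987), 383--431.
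\bibitem{St} O. J. Staffans, \emph{Well-Posed Linear Systems}, Cambridge University Press, 2005.
\bibitem{TW} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}, Birkh\"auser, 2009.
\bibitem{Vo} J. Voigt, On resolvent positive operators and positive $C_0$-semigroups on $AL$-spaces, \emph{Semigroup Forum} 38 (1989), 263--266.
\bibitem{Weis} L. Weis, A short proof for the stability theorem for positive semigroups on $L_p(\mu)$, \emph{Proc. Amer. Math. Soc.} 126 (1998), 3253--3256.
\bibitem{WeC} G. Weiss, Two conjectures on the admissibility of control operators, in \emph{Estimation and Control of Distributed Parameter Systems}, Birkh\"auser, 1991, 367--378.
\bibitem{WeF} G. Weiss, Regular linear systems with feedback, \emph{Math. Control Signals Systems} 7 (1994), 23--57.
\end{thebibliography}

\end{document}
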